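# Estimation from Relative Measurements: Error Bounds Without Lattices or Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract—** Vector-valued variables at the nodes of a connected graph are to be estimated from noisy measurements of their differences along the edges. The noises are uncorrelated, with covariances bounded above and away from zero. Barooah and Hespanha bounded the error covariance of the best linear unbiased estimator in terms of the distance to a reference node in a drawing of the graph: from below for civilized drawings, and from above for sufficiently dense ones. The bounds are linear, logarithmic and constant in dimensions one, two and three.

We give a short, self-contained proof of both results, in all dimensions at once and with explicit constants. The lower bound is the classical cutset argument, applied directly to the coefficients of an estimator. The upper bound comes from a single ratio of volumes, and it holds whenever the range within which all nodes are adjacent exceeds the diameter of the largest empty ball. No electrical network, lattice estimate or graph embedding is used.

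## I. INTRODUCTION

Let $G=(\mathbf V,\mathbf E)$, with $\mathbf E\subset\mathbf V\times\mathbf V$, be a finite or countable directed graph. Each node $v$ carries an unknown vector $x_v\in\mathbb R^k$, except for a reference node $o$, where $x_o=0$. Each edge supplies a measurement

$$\zeta_{vw}=x_w-x_v+\epsilon_{vw},\qquad (v,w)\in\mathbf E .$$

Adjacency and the graphical distance $d_G$ ignore edge directions. Throughout, $G$ is connected, and the noises $\epsilon_e$ are uncorrelated, with mean zero and covariances $R_e$ satisfying

$$0<\sigma_{\min}^2I_k\le R_e\le\sigma_{\max}^2I_k .$$

For a node $u\ne o$, let $\Sigma_{u,o}$ be the error covariance of the linear Unbiased Minimum Variance (UMV) estimator of $x_u$.

The main results of Barooah and Hespanha [2, Theorems 5 and 6] relate $\Sigma_{u,o}$ to the distance $D$ between $u$ and $o$ when the nodes are placed in $\mathbb R^d$, $d\le3$. Their lower bounds assume that nodes are at least $s>0$ apart and that edges have length at most $r<\infty$. Their upper bounds assume that empty balls have diameter at most $\gamma$, that nodes closer than $\rho>0$ are adjacent, and that $\rho\ge2\gamma$. Table I lists the rates.

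**TABLE I.** Bounds on $\Sigma_{u,o}$.

| | Lower bound (civilized) | Upper bound (dense, $\rho\ge2\gamma$) |
|---|---|---|
| $d=1$ | $\Omega(D/r)\,\sigma_{\min}^2I_k$ | $\mathcal O(D/\gamma)\,\sigma_{\max}^2I_k$ |
| $d=2$ | $\Omega(\log(D/r))\,\sigma_{\min}^2I_k$ | $\mathcal O(\log(D/\gamma))\,\sigma_{\max}^2I_k$ |
| $d\ge3$ | $\Omega(1)\,\sigma_{\min}^2I_k$ | $\mathcal O(1)\,\sigma_{\max}^2I_k$ |

We prove all six entries. The constants in the upper bounds depend only on $d$. Those in the lower bounds also depend on $r/s$, which cannot be avoided (Remark 1). All the rates come from the sum $H_d(n):=\sum_{j=1}^n j^{1-d}$, for which

$$H_1(n)=n,\qquad \log n\le H_2(n)\le1+\log n,\qquad 1\le H_d(n)\le2\quad(d\ge3).\tag{1}$$

The idea of the upper bound is as follows. Choose a point uniformly in a ball containing $o$ and $u$. Travel to it from each of the two nodes in $n$ equal steps, rounding each position to a nearby node, and add the measurements along the way. After $j$ steps the position is uniform in a ball of diameter proportional to $j$, so each node has probability $\mathcal O(j^{-d})$. Averaging over the chosen point then gives an estimator with variance at most a constant times $\sum_{i,j\le n}\max(i,j)^{-d}\le2H_d(n)$.

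### A. Relevance to Sensor Networks

The model describes localization and clock synchronization, with the drawing given by the positions of the sensors [2], [7]. Density is a property of infinite graphs, whereas deployed networks are finite. Our estimator uses only sensors in or near one ball containing $u$ and $o$, so its bound also holds for a finite network that is dense on that ball (Remark 3).

### B. Related Work

The proof in [2] rests on six auxiliary results whose proofs are left to a technical report. Three develop electrical networks with matrix resistances, extending a scalar analogy of Karp et al. [7]. One estimates resistances in lattices with added edges, and two are embedding lemmas in the manner of Doyle and Snell [5]. The later paper [3] treats a different notion of density, again through circuits and lattice embeddings. Remark 4 recovers its upper bounds.

The shortest route we know in the literature reduces the problem to scalar resistances and uses the tools in Lyons and Peres [8, Ch. 2]. The lower bound then follows from the inequality of Nash-Williams [10]. Our Lemma 1 is that argument written for estimators, and we claim no new idea in it. The upper bound takes several steps on that route. One approximates random segments by lattice paths, bounds the resulting flow on each edge, and counts the edges at each distance to sum its energy. One then applies Thomson's principle and transfers the estimate to $G$ through an embedding.

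Our upper bound belongs to the same method of random paths. Bounding the intersections of two independent paths through the probabilities of individual positions is an idea used by Benjamini, Pemantle and Peres [4], and Abbe et al. [1] build estimators on grids from such paths. Averaging over segments to the points of a convex set is a classical way to prove Poincaré-type inequalities [6, Lemma 7.16]. For geometric graphs, von Luxburg, Radl and Hein [11] route flows through a grid of cells, and Martinez-Arevalo and Mitsche [9] follow segments through cells to a uniformly random point.

The simplification here comes from two choices. Every segment is divided into the same number of steps, and intersections are summed over pairs of times instead of over edges. As a result, the upper bound never counts nodes or edges. It can therefore be proved on $G$ itself, even if degrees are unbounded, and both the lattice estimate and the transfer disappear.

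Section II recalls the UMV estimator, and Section III proves two general variance bounds. Section IV defines drawings. Section V states and proves the two theorems, and Section VI concludes.

## II. LINEAR UNBIASED ESTIMATION

A *linear estimator* of $x_u$ is a finite sum $\hat x=\sum_eA_e\zeta_e$ with deterministic $A_e\in\mathbb R^{k\times k}$. It is *unbiased* if

$$\sum_{(v,w)\in\mathbf E}A_{vw}(x_w-x_v)=x_u\quad\text{for all node variables with }x_o=0.\tag{2}$$

The only fact we need about the UMV estimator is its defining optimality. For every unit vector $a\in\mathbb R^k$,

$$a^T\Sigma_{u,o}\,a=\inf\{\operatorname{Var}(a^T\hat x):\hat x\text{ linear and unbiased}\}.\tag{3}$$

For infinite $G$, as in [3], $\Sigma_{u,o}$ is the limit of the UMV covariances along an increasing sequence of finite connected subgraphs that exhausts $G$. These covariances decrease, and every finite sum is eventually available, so the limit exists and satisfies (3). From now on $a$ is an arbitrary unit vector.

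## III. VARIANCE BOUNDS FROM CUTS AND PATHS

**Lemma 1 (Cuts).** *Let $S_1,\dots,S_n$ be sets of nodes that contain $u$ but not $o$. Let $E_j$ be the set of edges with exactly one end in $S_j$. If the $E_j$ are finite and pairwise disjoint, then*

$$\Sigma_{u,o}\ge\sigma_{\min}^2\sum_{j=1}^n\frac1{|E_j|}\,I_k .$$

*Proof:* Let $\hat x=\sum_eA_e\zeta_e$ be unbiased. In (2), set $x_v=a$ on $S_j$ and $x_v=0$ elsewhere, and multiply by $a^T$. By the Cauchy–Schwarz inequality,

$$1=\sum_{e\in E_j}\pm\,a^TA_ea\le\Big(|E_j|\sum_{e\in E_j}\|A_e^Ta\|^2\Big)^{1/2}.$$

Hence $\operatorname{Var}(a^T\hat x)\ge\sigma_{\min}^2\sum_e\|A_e^Ta\|^2\ge\sigma_{\min}^2\sum_j1/|E_j|$, and (3) gives the claim. ∎

An *$n$-step path* is a sequence $v_0,\dots,v_n$ in which consecutive nodes are equal or adjacent. Nodes and edges may repeat. A *random path* is one drawn from a probability distribution $\mathrm P$ on finitely many paths. Means, variances and covariances always refer to the measurement noise alone.

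**Lemma 2 (Paths).** *Consider two random $n$-step paths, one starting at $o$ and one at $u$, whose last nodes have the same distribution. Suppose that each satisfies $\mathrm P(v_j=v)\le Cj^{-d}$ for all $v\in\mathbf V$ and $1\le j\le n$. Then*

$$\Sigma_{u,o}\le8C\,H_d(n)\,\sigma_{\max}^2I_k .$$

*Proof:* Keep one measurement for each pair of distinct adjacent nodes, and extend the notation by $\zeta_{wv}=-\zeta_{vw}$ and $\zeta_{vv}=0$. Then

$$\operatorname{Cov}(a^T\zeta_{vw},\,a^T\zeta_{v'w'})\le\sigma_{\max}^2\,\mathbf 1\{w=w'\},\tag{4}$$

because the left side can be positive only if $(v,w)=(v',w')$.

For the random path starting at $p\in\{o,u\}$, define

$$Y_p:=\sum_{v_0,\dots,v_n}\mathrm P(v_0,\dots,v_n)\sum_{j=1}^n\zeta_{v_{j-1}v_j}.$$

By telescoping, its mean is $\sum_v\mathrm P(v_n=v)\,x_v-x_p$. The first term is the same for both paths, so $Y_o-Y_u$ is a linear unbiased estimator of $x_u$.

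Let $(v_j')$ be an independent copy of $(v_j)$. Conditioning on the node with the smaller index gives $\mathrm P(v_i=v_j')\le C\max(i,j)^{-d}$. Exactly $2m-1$ pairs $(i,j)$ have maximum $m$. Expanding the variance and using (4), we obtain

$$\operatorname{Var}(a^TY_p)\le\sigma_{\max}^2\sum_{i,j=1}^n\mathrm P(v_i=v_j')\le C\sigma_{\max}^2\sum_{m=1}^n\frac{2m-1}{m^d}\le2C\sigma_{\max}^2H_d(n).$$

The claim follows from (3) and $\operatorname{Var}(X-X')\le2\operatorname{Var}X+2\operatorname{Var}X'$. ∎

## IV. GRAPH DRAWINGS

We use the terminology of [2]. A *drawing* is a map $f:\mathbf V\to\mathbb R^d$, and $d_f(v,w):=\|f(v)-f(w)\|$. It has four parameters:

- $s$ is the infimum of $d_f$ over pairs of distinct nodes.
- $r$ is the supremum of $d_f$ over adjacent pairs.
- $\rho$ is the infimum of $d_f$ over distinct nonadjacent pairs.
- $\gamma$ is the supremum of the diameters of the open balls that miss $f(\mathbf V)$, or $0$ if there are none.

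The drawing is *civilized* if $s>0$ and $r<\infty$. It is *dense* if $\rho>0$ and $\gamma<\infty$. Since $G$ has an edge between distinct nodes, $s\le r$. We write $D:=d_f(u,o)$.

## V. GROWTH OF THE VARIANCE IN CIVILIZED AND DENSE GRAPHS

Both theorems hold for every $d\ge1$, under the standing assumptions of Section I.

**Theorem 1.** *For a civilized drawing of $G$ in $\mathbb R^d$,*

$$\Sigma_{u,o}\ge\frac{H_d(\lceil D/r\rceil)}{3d\,(3r/s)^{2d}}\;\sigma_{\min}^2I_k .$$

*Proof:* For $1\le j\le\lceil D/r\rceil$, the set $S_j:=\{v:d_f(v,o)>(j-1)r\}$ contains $u$ but not $o$. For an edge in $E_j$, the end farther from $o$ lies in the shell $(j-1)r<d_f(\cdot,o)\le jr$. The sets $E_j$ are therefore disjoint.

The open balls of radius $s/2\le r/2$ around the nodes are disjoint. Comparing volumes shows that the number of nodes in the $j$th shell is at most

$$(r/s)^d\big[(2j+1)^d-\max(2j-3,0)^d\big]\le4d\,(3j)^{d-1}(r/s)^d .$$

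The same comparison shows that a node has at most $(3r/s)^d$ neighbors. It is joined to each by at most two edges. Thus $|E_j|\le3d\,(3r/s)^{2d}j^{d-1}$, and Lemma 1 applies. ∎

**Theorem 2.** *Consider a dense drawing of $G$ in $\mathbb R^d$ with $\rho>\gamma$, and let $\delta>0$ satisfy $\gamma+2\delta\le\rho$. Then*

$$\Sigma_{u,o}\le8\,(1+\gamma/\delta)^d\,H_d(\lfloor D/\delta\rfloor+1)\;\sigma_{\max}^2I_k .$$

*Also, with no assumption on the drawing, $\Sigma_{u,o}\le d_G(u,o)\,\sigma_{\max}^2I_k$.*

*Proof:* Let $n:=\lfloor D/\delta\rfloor+1$, and let $B$ be a closed ball of diameter $n\delta$ containing $f(o)$ and $f(u)$. By the definition of $\gamma$, the open balls of diameter $\gamma+\delta$ around the nodes cover $\mathbb R^d$. By compactness, the balls of some finite list of nodes cover $B$. For $y\in B$, let $\pi(y)$ be the first node in the list whose ball contains $y$.

Choose $z$ uniformly in $B$. For $p\in\{o,u\}$, put

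$$y_j:=f(p)+\tfrac jn\big(z-f(p)\big)\in B\qquad(0\le j\le n),$$

and let $v_0:=p$ and $v_j:=\pi(y_j)$ for $j\ge1$. We have $\|y_j-y_{j-1}\|\le\delta$ and $\|f(v_j)-y_j\|<(\gamma+\delta)/2$. Hence

$$d_f(v_{j-1},v_j)<\gamma+2\delta\le\rho,$$

so consecutive nodes are equal or adjacent. This gives random paths from $o$ and from $u$, both ending at $\pi(z)$.

For $j\ge1$, the point $y_j$ is uniform in a ball of diameter $j\delta$. The event $v_j=v$ forces it into the ball of diameter $\gamma+\delta$ around $f(v)$. Therefore

$$\mathrm P(v_j=v)\le\Big(\frac{\gamma+\delta}{j\delta}\Big)^d,$$

and Lemma 2 applies with $C=(1+\gamma/\delta)^d$.

For the last assertion, the signed sum of the measurements along a shortest path from $o$ to $u$ is unbiased and has $d_G(u,o)$ uncorrelated terms. ∎

If $\rho\ge2\gamma>0$, the choice $\delta=\gamma/2$ gives

$$\Sigma_{u,o}\le8\cdot3^d\,H_d(\lfloor2D/\gamma\rfloor+1)\,\sigma_{\max}^2I_k .$$

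If $\gamma=0$, only the last upper bound in Table I is meaningful, and any admissible $\delta$ yields it. In view of (1), this completes the proof of Table I and of Theorems 5 and 6 of [2].

### A. Remarks on the Hypotheses

The proofs above do not depend on these remarks.

**Remark 1 (Dependence on $r/s$).** The implied constants are unspecified in [2], and the lower bound cannot hold with an absolute one. Join any two distinct integers at distance at most $h$, so that $s=1$ and $r=h$. Take $R_e=I_k$, $o=0$ and $u=Nh+1$. The $h$ paths $0,\,i,\,i+h,\dots,i+(N-1)h,\,u$, for $1\le i\le h$, share no edge. Averaging their sums gives $\Sigma_{u,o}\le\frac{N+1}{h}I_k$, although $D/r>N$ and $h$ is arbitrary.

**Remark 2 (The threshold $\rho>\gamma$).** For $d\ge2$, no condition $\rho\ge c\gamma$ with $c<1$ implies the upper bounds of Table I. Place nodes at $\mathbb Z\times\varepsilon\mathbb Z^{d-1}$, with $0<\varepsilon<1$. Join nodes at distance less than $1$, and also join $(j,0)$ to $(j+1,0)$ for every $j$. Then $\rho=1$, and $\gamma=\sqrt{1+(d-1)\varepsilon^2}$ is arbitrarily close to $1$. Consecutive hyperplanes are linked by a single edge. For $o=0$ and $u=(m,0)$ with $m\ge1$, Lemma 1 therefore gives $\Sigma_{u,o}\ge m\,\sigma_{\min}^2I_k$.

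**Remark 3 (Finite graphs).** The proof of Theorem 2 uses two properties of the drawing. Every point of $B$ is at distance less than $(\gamma+\delta)/2$ from a node, and distinct nodes closer than $\gamma+2\delta$ are adjacent. The bound thus holds in any graph, finite or not, for any numbers $\gamma\ge0$ and $\delta>0$ with these properties.

**Remark 4 (Density in the sense of [3]).** There, the assumptions are that $\gamma<\infty$, that degrees are at most some $\Delta<\infty$, and that $d_G\le\alpha d_f+\beta$ for some $\alpha,\beta>0$. Construct the nodes $v_j$ as above, with any $\delta>0$. Consecutive ones are within graphical distance $h:=\lceil\alpha(\gamma+2\delta)+\beta\rceil$.

For such a pair, let $\zeta_{vw}$ be the signed sum of the measurements along a fixed shortest path. Each of these sums has covariance at most $h\sigma_{\max}^2I_k$, and two of them are uncorrelated unless their paths share an edge. So (4) holds with right side $h\sigma_{\max}^2\mathbf 1\{d_G(w,w')\le2h\}$. At most $(\Delta+1)^{2h}$ nodes lie within graphical distance $2h$ of a given node. The proof of Lemma 2 now gives the first bound of Theorem 2, multiplied by $h(\Delta+1)^{2h}$.

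## VI. CONCLUSIONS & FUTURE WORK

The error bounds of [2] follow from the optimality of the UMV estimator and comparisons of volumes. In a civilized drawing, packing limits the number of edges crossing a sphere. In a dense drawing with $\rho>\gamma$, scaling limits the probability that a rounded segment is at a given node at a given time. Neither argument treats vector measurements or individual dimensions separately.

We have not optimized the constants. It would be useful to find the best dependence on $r/s$ in Theorem 1, and on $\rho/\gamma$ in Theorem 2.
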